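\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Hierarchical TAP Equations to All Orders for the Sherrington--Kirkpatrick Model in the Open de~Almeida--Thouless Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Sherrington--Kirkpatrick model with centered i.i.d.\ couplings that have finite moments of all orders and need not be Gaussian. Under the strict de Almeida--Thouless (AT) condition, we derive hierarchical Thouless--Anderson--Palmer (TAP) equations for correlation functions of every order, accurate to any prescribed power of $1/N$ in every $L^p$, $p<\infty$. If the third moment of the couplings vanishes, the lowest order gives the usual cavity equations, with mean square error $O(N^{-2})$ for the magnetizations and $O(N^{-3})$ for the two point functions. For Gaussian couplings and a non-zero field, we show that the rates are optimal at every order, compute the limit law of the error in the cavity equation for the magnetizations, and prove that this equation fails beyond the AT line. The line itself is not treated.
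\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} is the random probability measure on $\{-1,1\}^N$ with weights $Z_N^{-1}e^{H_N(\sigma)}$, where
\begin{equation}\label{eq:H}
H_N(\sigma)=\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j+\sum_{i=1}^Nh_i\sigma_i,\qquad g_{ij}=g_{ji}=\sqrt{t/N}\,\xi_{ij}.
\end{equation}
Here $t>0$ is the square of the inverse temperature. The $\xi_{ij}$, $i<j$, are independent copies of a random variable $\xi$ with
\begin{equation}\label{eq:xi}
\E\,\xi=0,\qquad \E\,\xi^2=1,\qquad \E\,|\xi|^p<\infty\quad\text{for all }p<\infty.
\end{equation}
We write $\partial_j=\partial/\partial h_j$ and, after differentiating, always set $h_1=\dots=h_N=h\in\mathbb R$. The correlation functions are
\[
m_{j_1\dots j_k}=\partial_{j_1}\cdots\partial_{j_k}\log Z_N .
\]
Thus $m_i$ is the magnetization of $\sigma_i$, and $m_{ij}$ is the covariance of $\sigma_i$ and $\sigma_j$. A superscript $(i)$ refers to the system in which all terms containing $\sigma_i$ are deleted from \eqref{eq:H}. With a standard Gaussian $Z$, we set
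\[
Y=h+\sqrt{tq}\,Z,\qquad q=\E\tanh^2Y,\qquad \alpha=t\,\E\sech^4Y .
\]
For $h\ne0$ the equation for $q$ has exactly one solution \cite[Prop.~1.3.8]{Tal}, and for $h=0$ we take $q=0$. The curve $\alpha=1$ is the line of de Almeida and Thouless \cite{AT}.

Our subject is the hierarchical, or cavity, form of the TAP equations \cite{TAP,MPV},
\begin{equation}\label{eq:cav}
m_i\approx\tanh Y_i,\qquad m_{ij}\approx\sech^2(Y_i)\sum_{l\ne i}g_{il}m^{(i)}_{lj},\qquad Y_i=h+\sum_{l\ne i}g_{il}m_l^{(i)} .
\end{equation}
The following results all concern Gaussian couplings. The TAP equations for the magnetizations were proved for small $t$ by Talagrand \cite{Tal} and Chatterjee \cite{Cha}, and iterative solutions were analyzed in \cite{Bol,CT}. Adhikari, Brennecke, von Soosten and Yau \cite[Theorem 1.1]{ABSY} proved both equations in \eqref{eq:cav} for $t<\log2$, with mean square errors $O(N^{-1})$ and $O(N^{-1-\epsilon})$. For the second equation, with the prefactor $1-m_i^2$, Brennecke, Xu and Yau \cite[Prop.~1.1]{BXY} obtained $O(N^{-5/2})$. They assume $h>0$, $\alpha<1$ and a further condition of Talagrand that ensures overlap concentration. Bounds on two and three point functions for small $t$ are given in \cite{BSV}. More recently, Lopatto \cite{Lop} proved the replica-symmetric formula for $h>0$ and $\alpha\le1$. Kusuoka and Nakajima \cite{KN} then showed that the overlap concentrates on the scale $N^{-1/2}$ for $h>0$ and $\alpha<1$. This makes the classical cavity arguments available in that whole region.

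In this paper we determine how accurate the equations \eqref{eq:cav} are, and we continue them to an expansion of arbitrary precision, for all correlation functions and all couplings satisfying \eqref{eq:xi}. The terms of the expansion are the cumulants of the cavity field $\sum_jg_{ij}\sigma_j$ in the system without spin $i$,
\[
\kappa_k=\sum_{j_1,\dots,j_k\ne i}g_{ij_1}\cdots g_{ij_k}\,m^{(i)}_{j_1\dots j_k}.
\]
For $L\ge1$, we define
\[
\Theta_{i,L}=h+\sum_{l=0}^{L-1}\frac{\kappa_{2l+1}}{(2l+1)!}+\gamma_L,\qquad \gamma_L=\frac{\E\,\kappa_{2L+1}}{(2L+1)!}.
\]
The deterministic number $\gamma_L$ vanishes if $\xi$ is symmetric. Like $q$, it is held constant when we apply $\partial_j$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:xi} and $\alpha<1$. Let $L\ge1$ and $s\ge0$ be integers and let $1\le p<\infty$. Then there is a constant $C$, independent of $N$, such that for all distinct sites $i,j_1,\dots,j_s$
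\begin{equation}\label{eq:main}
\big\|m_{ij_1\dots j_s}-\partial_{j_1}\cdots\partial_{j_s}\tanh\Theta_{i,L}\big\|_{L^p(\mathbb P)}\le\frac{C}{N^{L+s/2}} .
\end{equation}
Moreover, $|\gamma_L|\le CN^{1/2-L}$. For $L=1$, the bound \eqref{eq:main} remains true if $\gamma_1$ is replaced by $\gamma N^{-1/2}$, where
\[
\gamma=-\tfrac13\,t^{3/2}\,\E[\xi^3]\;\E[\tanh Y\sech^2Y].
\]
\end{theorem}

Suppose for instance that $\E\,\xi^3=0$, as for Gaussian or Rademacher couplings. Taking $L=1$ and $p=2$, we obtain for $\alpha<1$ and $i\ne j$
\[
\E\big[m_i-\tanh Y_i\big]^2\le\frac C{N^2},\qquad
\E\Big[m_{ij}-\sech^2(Y_i)\sum_{l\ne i}g_{il}m^{(i)}_{lj}\Big]^2\le\frac C{N^3}.
\]
Each increase of $L$ by one gains a further factor $N^{-2}$ in mean square.

\begin{remark}\rm
The shift $\gamma$ cannot be omitted. If $\alpha<1$ and $h\,\E\,\xi^3\ne0$, then $\gamma\ne0$, and the theorem gives $\sqrt N(m_i-\tanh Y_i)=\gamma\sech^2Y_i+O(N^{-1/2})$ in $L^2$. Since $Y_i$ is bounded in $L^2$, the mean square error of the unshifted equation is then exactly of order $N^{-1}$.
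\end{remark}

Our next result shows that none of the exponents in \eqref{eq:main} can be improved. We write $q_k=\E\tanh^kY$ and
\[
w=\E[\tanh^2Y\sech^4Y],\qquad \rho=\frac{t(q-q_4)}{1-\alpha+2t(q-q_4)} .
\]

\begin{prop}\label{prop:sharp}
Let $\xi$ be Gaussian, $h\ne0$ and $\alpha<1$.
\begin{itemize}
\item[(a)] For all $L\ge1$, $s\ge0$ and $p\ge2$, there is $c>0$ such that the left hand side of \eqref{eq:main} is at least $cN^{-L-s/2}$ for large $N$.
\item[(b)] The error $N(m_i-\tanh Y_i)$ converges in law, and with all moments, to $W\sech^2Y$. Here $(Y,W)$ is jointly Gaussian with $\E\,W=0$ and
\[
\Cov(Y,W)=-\frac{t\rho}{1-\alpha},\qquad
\E\,W^2=\frac{t^3}{(1-\alpha)^3}\Big[\frac53w+2\rho(1-2\rho)\Big(\frac\alpha t-5w\Big)\Big].
\]
\end{itemize}
\end{prop}

Since $0\le\rho\le1/2$, the square bracket is at least $5w/12$. The variance therefore diverges like $(1-\alpha)^{-3}$ as one approaches a point of the AT line with $h\ne0$. This power is known in physics for cubic spin glass susceptibilities \cite{PR}. On the other side of the line, the cavity equation does not even hold asymptotically.

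\begin{prop}\label{prop:fail}
Let $\xi$ be Gaussian, $h\ne0$ and $\alpha>1$. Then
\[
\limsup_{N\to\infty}\E\big[m_i-\tanh Y_i\big]^2>0 .
\]
\end{prop}

We make no claim for $\alpha=1$. The proof of Theorem \ref{thm:main} also yields the TAP equations with the Onsager term, together with their derivatives.

\begin{cor}\label{cor:TAP}
Assume \eqref{eq:xi} and $\alpha<1$. For $s\ge0$ and $1\le p<\infty$, there is $C$ such that for all $N$ and all distinct $i,j_1,\dots,j_s$
\[
\Big\|m_{ij_1\dots j_s}-\partial_{j_1}\cdots\partial_{j_s}\tanh\Big(h+\sum_{l\ne i}g_{il}m_l-t(1-q)m_i\Big)\Big\|_{L^p(\mathbb P)}\le\frac C{N^{(s+1)/2}} .
\]
\end{cor}

Let us describe the method. The moments of $\kappa_k$ can be expressed through overlaps, but the rates in \eqref{eq:main} require cancellations between many orders in $N^{-1/2}$. We avoid computing them. First, we show that spin moments have complete expansions in $N^{-1/2}$. Along the replica-symmetric interpolation path, the coefficients are \emph{rational} functions of the coupling strength, and $\alpha<1$ excludes poles. A rational function vanishes if its Taylor series at zero does. Hence a bound that holds at each fixed order of perturbation theory around independent spins also holds at the physical coupling strength, whether or not the perturbation series converges. At a fixed order, the bounds follow by counting connected graphs.

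The starting point of the proof is an exponential tail bound for the Gaussian model from \cite{KN}, stated in \eqref{eq:KN} below. The cavity interpolation and the moment bootstrap in Section \ref{sec:exp} follow \cite[Ch.~1]{Tal} and \cite{KN}, and the comparison with Gaussian couplings follows the universality argument of \cite{CH}. High temperature expansions and limit theorems for overlaps and multi-overlaps appear in \cite{BMRT,BT,Cra}. Our recursion for the coefficients is analogous to the use of loop equations for random matrices \cite{APS}. Rigorous graph expansions for the SK model go back to \cite{ALR}, and correcting cavity equations by cavity correlations is an idea from physics \cite{MR}.

Section \ref{sec:not} fixes the notation. Section \ref{sec:exp} constructs the expansions, and Section \ref{sec:corr} deduces bounds on the correlation functions. Theorem \ref{thm:main} and Corollary \ref{cor:TAP} are proved in Sections \ref{sec:hTAP} and \ref{sec:TAP}, and Propositions \ref{prop:sharp} and \ref{prop:fail} in Sections \ref{sec:sharp} and \ref{sec:fail}.

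\section{Notation}\label{sec:not}

We assume \eqref{eq:xi} throughout, and $\alpha<1$ everywhere except in Section \ref{sec:fail}. We abbreviate
\[
\beta=\sqrt t,\qquad\eta=N^{-1/2},\qquad\phi=\tanh,\qquad[n]=\{1,\dots,n\}.
\]
A \emph{word} $U=j_1\dots j_k$ is a list of sites, with repetitions allowed. We write $\partial_U=\partial_{j_1}\cdots\partial_{j_k}$ and $m_U=m_{j_1\dots j_k}$, and $\#U$ is the number of distinct sites in $U$.

In Sections \ref{sec:exp} and \ref{sec:corr}, we fix $N-n\in\{0,1\}$ and work with the Hamiltonians
\begin{equation}\label{eq:Hb}
b\eta\sum_{1\le i<j\le n}\xi_{ij}\sigma_i\sigma_j+\sum_{i=1}^n\big(h+\tau(b)z_i\big)\sigma_i,\qquad\tau(b)=\sqrt{(t-b^2)q},\quad0\le b\le\beta .
\end{equation}
The $z_i$ are independent standard Gaussians, independent of the couplings. At $b=\beta$, this is the original system if $n=N$, and the system without spin $N$ if $n=N-1$. The Gibbs expectation over independent replicas $\sigma^1,\sigma^2,\dots$ is $\langle\cdot\rangle$, and $\nu=\E\langle\cdot\rangle$. For a finite set $A\subset\mathbb N$, let
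\[
\sigma_j^A=\prod_{a\in A}\sigma_j^a,\qquad\eps^A=\sigma_n^A,\qquad q_A=q_{|A|},\qquad c_{AB}=q_{A\triangle B}-q_Aq_B .
\]
The rescaled multi-overlaps, with and without the last spin, are
\[
X_A=\eta\sum_{j\le n}(\sigma_j^A-q_A),\qquad X_A^-=X_A-\eta(\eps^A-q_A).
\]
If $f$ is a polynomial in the $X_A$, then $f^-$ is the same polynomial in the $X_A^-$.

Constants may depend on $t$, $h$, the law of $\xi$, and fixed quantities such as exponents, degrees and word lengths. They never depend on $N$, on interpolation parameters or on the choice of sites. For a function $V$ of the disorder, $V=O(\eta^d)$ means $\|V\|_p\le C_p\eta^d$ for all $p<\infty$. We may assume that $N$ is large.

\section{Overlap Concentration and Expansion of Spin Moments}\label{sec:exp}

We use the following result of Kusuoka and Nakajima \cite[Eq.~(1.17)]{KN}, whose interpolation parameter is our $b^2/t$. If $\xi$ is Gaussian, $n=N$, $h>0$ and $\alpha<1$, then for each $\delta>0$ there are $c,C>0$ with
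\begin{equation}\label{eq:KN}
\sup_{0\le b\le\beta}\nu\big(|N^{-1}\sigma^1\cdot\sigma^2-q|\ge\delta\big)\le Ce^{-cN}.
\end{equation}
The case $h<0$ follows by flipping all spins.

\begin{lemma}\label{lm:tail}
For all $\delta\in(0,1)$ and $D>0$, we have $\nu(\eta|X_{12}|\ge\delta)\le C_{\delta,D}N^{-D}$.
\end{lemma}

\begin{proof}
Let $\Phi=\log\langle\mathbf 1\{|n^{-1}\sigma^1\cdot\sigma^2-q|\ge\delta\}\rangle$. Suppose first that $\xi$ is Gaussian and $n=N$. If $h\ne0$, then \eqref{eq:KN} and Jensen's inequality give $\E\,\Phi\le-cN$.

If $h=0$, then $q=0$ and $t<1$. Let $Z_b$ be the partition function of \eqref{eq:Hb}. Two uniform configurations have overlap $r$ with probability at most $e^{-Nr^2/2}$, so
\[
\E\,Z_b^2e^\Phi\le(N+1)\,e^{-(1-t)\delta^2N/2}\,(\E\,Z_b)^2 .
\]
The difference $\log\E\,Z_b-\E\log Z_b$ increases with $b$, by Gaussian integration by parts, and it is $o(N)$ at $b=\beta<1$ by \cite{ALR}. Jensen's inequality again gives $\E\,\Phi\le-cN$.

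The derivatives of $\Phi$ of order $k\ge1$ in one variable $\xi_{ij}$ are bounded by $C_k\eta^k$. Replacing the Gaussian couplings one at a time by copies of $\xi$ therefore changes $\E\,\Phi$ by $O(N^2\eta^3)=O(\sqrt N)$. Changing the normalization $n^{-1/2}$ to $N^{-1/2}$ also costs $O(\sqrt N)$. Thus $\E\,\Phi\le-cN$ in all cases, with a smaller $c>0$.

Finally, reveal the $\xi_{ij}$ and $z_i$ one at a time. The martingale increments of $\Phi$ are bounded by $C\eta(1+|\xi_{ij}|)$ and $C(1+|z_i|)$. Burkholder's inequality gives $\Phi-\E\,\Phi=O(\sqrt N)$, and hence
\[
\E\,e^\Phi\le e^{-cN/2}+\mathbb P(\Phi>-cN/2)\le CN^{-D}.\qedhere
\]
\end{proof}

For $u\in[0,1]$, define $\nu_u$ by replacing $\xi_{jn}$ with $\sqrt u\,\xi_{jn}$ and $\tau(b)z_n$ with $\tau(\sqrt u\,b)z_n$ in \eqref{eq:Hb}. Then $\nu_1=\nu$. At $u=0$ the last spin decouples, so that
\begin{equation}\label{eq:nu0}
\nu_0(\eps^Af^-)=q_A\,\nu_0(f^-).
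\end{equation}
For two-element sets $B\subset\mathbb N$, let $d_r(B)=1$ if $B\subset[r]$, let $d_r(\{a,r+1\})=-r$ for $a\le r$, and let $d_r(\{r+1,r+2\})=r(r+1)/2$. For all other sets, $d_r(B)=0$.

\begin{lemma}\label{lm:der}
Let $F$ be a deterministic function of $r$ replicas and let $K\ge3$. For $0<u<1$,
\begin{equation}\label{eq:der}
\begin{split}
\frac d{du}\nu_u(F)={}&b^2\eta\sum_Bd_r(B)\,\nu_u\Big(F\eps^B\big[X_B^--(N-n+1)\eta q\big]\Big)\\
&+\sum_{k=3}^K(b\eta)^ku^{k/2-1}\!\!\sum_{A\subset[r+k]}\!\!d_{r,k}(A)\,\nu_u\Big(F\eps^A\sum_{j<n}\sigma_j^A\Big)+O\big(\eta^{K-1}\|F\|_\infty\big),
\end{split}
\end{equation}
where the numbers $d_{r,k}(A)$ depend only on $r$, $k$, $A$ and the law of $\xi$.
\end{lemma}

\begin{proof}
Let $\psi$ be a product of spins. The derivative of $\langle F\rangle$ with respect to the coefficient of $\psi$ in the Hamiltonian is $\langle\mathcal D_\psi F\rangle$, where
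\[
\mathcal D_\psi F=F\cdot\Big(\sum_{a\le r}\psi(\sigma^a)-r\psi(\sigma^{r+1})\Big).
\]
Since $\psi^2=1$, the iterate $\mathcal D_\psi^kF$ is $F$ times a universal linear combination of the products $\psi^A=\prod_{a\in A}\psi(\sigma^a)$, $A\subset[r+k]$. Symmetry between replicas gives $\langle\mathcal D^2_\psi F\rangle=2\sum_Bd_r(B)\langle F\psi^B\rangle$.

Let $\mathfrak c_k$ be the cumulants of $\xi$. We apply the expansion \cite[Prop.~3.1]{LP}
\[
\E\,\xi f(\xi)=\sum_{k=2}^K\frac{\mathfrak c_k}{(k-1)!}\,\E f^{(k-1)}(\xi)+O\big(\|f^{(K)}\|_\infty\big)
\]
to each $\xi_{jn}$, and Gaussian integration by parts to $z_n$. This yields
\[
\frac d{du}\nu_u(F)=\sum_{k=2}^K\frac{\mathfrak c_k(b\eta)^ku^{k/2-1}}{2(k-1)!}\sum_{j<n}\nu_u\big(\mathcal D^k_{\sigma_j\sigma_n}F\big)-\frac{b^2q}2\nu_u\big(\mathcal D^2_{\sigma_n}F\big)+O\big(N\eta^{K+1}\|F\|_\infty\big).
\]
The two second order terms combine to the first line of \eqref{eq:der}.
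\end{proof}

If $\|F\|_\infty$ is bounded by a power of $N$, we can take $K$ large and find
\begin{equation}\label{eq:crude}
\begin{split}
\frac d{du}\nu_u(F)&=b^2\eta\sum_Bd_r(B)\,\nu_u(F\eps^BX_B^-)+O\big(\eta\,\nu_u(1+|F|)\big),\\
\nu_u(1+|F|)&\le C\,\nu(1+|F|).
\end{split}
\end{equation}
The second line follows from the first, applied to $1+|F|$, by $\eta|X_B^-|\le2$ and Gronwall's inequality.

The main term in \eqref{eq:crude} leads to the stability operator of \cite{AT}. Let $\mathcal V_r$ be the space of arrays $x=(x_B)$, indexed by the two-element subsets of $\mathbb N$, that are invariant under all permutations fixing $1,\dots,r$. It has finite dimension. For $x\in\mathcal V_r$ and $|A|=2$, put
\[
(\mathcal Kx)_A=\sum_Bd_{r'}(B)\,c_{AB}\,x_B,\qquad r'\ge\max(r,\max A).
\]
Let $\mathcal R$ be the ring of rational functions of $b$ without poles in $[0,\beta]$.

\begin{lemma}\label{lm:K}
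The operator $\mathcal K$ does not depend on $r'$ and maps $\mathcal V_r$ to itself. For $0\le b\le\beta$, the operator $1-b^2\mathcal K$ is invertible, and the entries of its inverse belong to $\mathcal R$.
\end{lemma}

\begin{proof}
For $|A|=|B|=2$, we have $c_{AB}=(1-2q+q_4)\mathbf 1_{A=B}+(q-q_4)|A\cap B|+q_4-q^2$. Therefore
\[
(\mathcal Kx)_{ac}=(1-2q+q_4)\,x_{ac}+(q-q_4)(x_{a\bullet}+x_{c\bullet})+(q_4-q^2)\,x_{\bullet\bullet},
\]
where
\[
x_{a\bullet}=\sum_{c\le r',\,c\ne a}x_{ac}-r'x_{a,r'+1},\qquad x_{\bullet\bullet}=\sum_Bd_{r'}(B)x_B .
\]
By the invariance of $x$, neither sum changes when $r'$ increases by one. This proves the first claim.

If $x_{ac}=y_a+y_c$, then $x_{a\bullet}=-2y_a+\text{const}$. If $x$ is identically $1$, then $x_{a\bullet}=-1$ and $x_{\bullet\bullet}=0$. So $\mathcal K$ preserves the chain of subspaces
\[
\{0\}\subset\{\text{constant arrays}\}\subset\{x\in\mathcal V_r:x_{ac}=y_a+y_c\text{ for some }y\}\subset\mathcal V_r .
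\]
On the successive quotients it acts as multiplication by $1-4q+3q_4$, by $1-4q+3q_4$ and by $1-2q+q_4=\alpha/t$. As $q_4\le q$, every eigenvalue of $b^2\mathcal K$ is at most $\alpha<1$. Cramer's rule completes the proof.
\end{proof}

\begin{lemma}\label{lm:mom}
For every finite $A\subset\mathbb N$ and every integer $k\ge1$, we have $\nu(X_A^{2k})\le C$.
\end{lemma}

\begin{proof}
Let $f=X_{A_0}^{2k-1}$ and $A,A_0\subset[r]$. By symmetry between sites,
\begin{equation}\label{eq:sym}
\nu(X_Af)=n\eta\,\nu\big((\eps^A-q_A)f\big).
\end{equation}
We have $|f-f^-|\le C\eta(1+|f|)$ and $\nu_0((\eps^A-q_A)f^-)=0$. Integrating \eqref{eq:crude} gives
\begin{equation}\label{eq:mom1}
\nu(X_Af)=\frac nNb^2\sum_Bd_r(B)\int_0^1\nu_u\big((\eps^A-q_A)\eps^BX_B^-f^-\big)\,du+O\big(\nu(1+|f|)\big).
\end{equation}

First take $A_0=\{1,2\}$ and $|A|=2$. In the integrand, we replace $\nu_u$ by $\nu_0$, apply \eqref{eq:nu0}, and return to $\nu$. By \eqref{eq:crude} and H\"older's inequality, the integrand equals
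\[
c_{AB}\,\nu(X_Bf)+O\big(\eta\,\nu(1+|X_{12}|^{2k+1})\big).
\]
Lemma \ref{lm:K}, applied to the array $(\nu(X_Bf))_B\in\mathcal V_2$, now shows that
\[
\nu(X_{12}^{2k})\le C\Big(1+\nu(X_{12}^{2k})^{1-1/(2k)}+\eta\,\nu(|X_{12}|^{2k+1})\Big).
\]
By Lemma \ref{lm:tail}, $\eta\,\nu(|X_{12}|^{2k+1})\le\delta\,\nu(X_{12}^{2k})+C_\delta$. Choosing $\delta$ small proves the claim for pairs.

For general $A=A_0$, we use the bound for pairs, \eqref{eq:crude} and H\"older's inequality in \eqref{eq:mom1}. This gives $\nu(X_A^{2k})\le C(1+\nu(X_A^{2k}))^{1-1/(2k)}$, and the claim follows.
\end{proof}

Call a sequence of functions $a_N:[0,\beta]\to\mathbb R$ \emph{expandable} if there are $l_0\in\mathbb Z$ and $c_l\in\mathcal R$, $l\ge l_0$, such that for every $J$
\begin{equation}\label{eq:expd}
a_N(b)=\sum_{l_0\le l<J}c_l(b)\,\eta^l+O(\eta^J)\qquad\text{uniformly in }b\in[0,\beta].
\end{equation}
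Expandable sequences form an algebra that contains the rational functions of $N$.

\begin{prop}\label{prop:exp}
For fixed finite sets $A_1,\dots,A_v\subset\mathbb N$, the moment $\nu(\sigma_1^{A_1}\cdots\sigma_v^{A_v})$ is expandable and equals $q_{A_1}\cdots q_{A_v}+O(\eta)$.
\end{prop}

\begin{proof}
Let $\mathcal P$ be the algebra of polynomials in $\eta$, the $\eps^A$ and the $X_A^-$, with coefficients in $\mathcal R$. It contains $X_A$ and $\eta^2\sum_{j<n}\sigma_j^A$. By Lemma \ref{lm:mom} and \eqref{eq:crude}, $\nu_u(|F|)\le C$ for each $F\in\mathcal P$.

Write $a\equiv a'$ if for every $J$ there is $G\in\mathcal P$ with $a-a'=\eta\,\nu(G)+O(\eta^J)$. This relation respects linear combinations with coefficients in $\mathcal R$. We claim that
\begin{equation}\label{eq:claim}
\text{for every }F\in\mathcal P\text{ there is }c\in\mathcal R\text{ with }\nu(F)\equiv c .
\end{equation}

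Fix $F\in\mathcal P$ and $J$. For large $K$, the right hand side of \eqref{eq:der} has the form $\eta\sum_{l\ge0}u^{l/2}\nu_u(F_l)+O(\eta^J)$, with finitely many $F_l\in\mathcal P$. We integrate from $u$ to $1$ and iterate $J$ times. The result is
\[
\nu_u(F)=\nu(F)+\eta\sum_{l\ge0}u^{l/2}\nu(G_l)+O(\eta^J),
\]
again with finitely many $G_l\in\mathcal P$. Consequently,
\begin{equation}\label{eq:equiv}
\nu_0(F)\equiv\nu(F),\qquad\int_0^1u^{l/2}\nu_u(F)\,du\equiv\frac{2}{l+2}\,\nu(F).
\end{equation}
Together with \eqref{eq:nu0}, this gives $\nu(\eps^Af^-)\equiv q_A\nu(f)$ for every monomial $f$ in the multi-overlaps. It is thus enough to prove \eqref{eq:claim} for such monomials. We use induction on the degree, the case of degree zero being trivial.

Let $f$ be a monomial, and suppose that \eqref{eq:claim} holds for all monomials of degree at most $\deg f$. The identity \eqref{eq:sym} holds for this $f$ as well. We insert $n\eta=\eta^{-1}-(N-n)\eta$ and
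\[
f-f^--\eta\sum_B(\eps^B-q_B)\Big(\frac{\partial f}{\partial X_B}\Big)^-\in\eta^2\mathcal P .
\]
We then compute $\eta^{-1}\nu((\eps^A-q_A)f^-)$ by integrating \eqref{eq:der} over $[0,1]$ and using \eqref{eq:equiv}. If $r$ is so large that $X_Af$ involves only the first $r$ replicas, we obtain
\begin{equation}\label{eq:loop}
\nu(X_Af)\equiv b^2\sum_{|B|=2}d_r(B)\,c_{AB}\,\nu(X_Bf)+\sum_Bc_{AB}\,\nu\Big(\frac{\partial f}{\partial X_B}\Big)+c'b^3\nu(f).
\end{equation}
The constant $c'$ comes from the term $k=3$ of \eqref{eq:der}, while the terms $k\ge4$ are $\equiv0$. The induction hypothesis covers the last two terms in \eqref{eq:loop}. For $|A|=2$, Lemma \ref{lm:K} therefore proves \eqref{eq:claim} for $X_Af$. Inserting this into \eqref{eq:loop} proves it for every $A$, which completes the induction.

Applying \eqref{eq:claim} $J$ times gives an expansion of $\nu(F)$ with error $O(\eta^J)$. Its coefficients are unique and hence independent of $J$. So $\nu(F)$ is expandable for every $F\in\mathcal P$. Finally,
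\[
n(n-1)\cdots(n-v+1)\,\nu(\sigma_1^{A_1}\cdots\sigma_v^{A_v})=\nu\Big(\sum_{j_1,\dots,j_v\text{ distinct}}\sigma_{j_1}^{A_1}\cdots\sigma_{j_v}^{A_v}\Big).
\]
By inclusion--exclusion, the sum on the right is a fixed polynomial in the quantities $\sum_j\sigma_j^A=nq_A+\eta^{-1}X_A$. It differs from $\prod_a\sum_j\sigma_j^{A_a}$ by at most $CN^{v-1}$. Both assertions follow.
\end{proof}

\section{Bounds on Correlation Functions}\label{sec:corr}

The next lemma transfers bounds from independent spins to the whole interpolation path. It requires no control of how the constants grow with the order of the derivative.

\begin{lemma}\label{lm:transfer}
Let $a_N$ be expandable and smooth on $[0,\beta/2]$, and suppose that each derivative is bounded there by some power of $N$. Let $d\in\mathbb Z$. If $|a_N^{(k)}(0)|\le C_k\eta^d$ for every $k\ge0$, then $a_N(b)=c(b)\eta^d+O(\eta^{d+1})$ uniformly on $[0,\beta]$, for some $c\in\mathcal R$.
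\end{lemma}

\begin{proof}
Fix $k$, and let $r_J$ be the remainder in \eqref{eq:expd}. There is $D\ge0$, independent of $J$, such that $|r_J^{(k+1)}|\le C_J\eta^{-D}$ on $[0,\beta/2]$. Comparing $r_J^{(k)}(0)$ with the $k$-th forward difference quotient of step $\delta$, we get
\[
|r_J^{(k)}(0)|\le C_J\big(\delta^{-k}\eta^J+\delta\,\eta^{-D}\big).
\]
Take $\delta=\eta^{D+|d|+1}$ and then $J$ large. The right hand side is $O(\eta^d)$, so $\sum_{l<d}c_l^{(k)}(0)\eta^l=O(\eta^d)$. This forces $c_l^{(k)}(0)=0$ for all $l<d$. Since $k$ is arbitrary and $c_l$ is rational, $c_l$ vanishes identically for $l<d$.
\end{proof}

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\xi$, independent of the disorder in \eqref{eq:Hb}, and let $S\subset[n]$ be a set of $s\ge0$ sites. A \emph{contraction with roots $S$} is a sum
\[
Q=\sum_{j_1,\dots,j_v=1}^n\zeta_{j_1}^{e_1}\cdots\zeta_{j_v}^{e_v}\;m_{U_1}\cdots m_{U_r}.
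\]
Here $v,e_1,\dots,e_v\ge0$ and $r\ge1$ are fixed integers, the $U_a$ are fixed non-empty words in the letters $j_1,\dots,j_v$ and the elements of $S$, and each of these letters occurs. We call $Q$ \emph{connected} if the words cannot be divided into two non-empty groups without a common letter. Examples are $m_{123}$, $\sum_jm_{1j}m_j$ and $\sum_{j,k,l}\zeta_j\zeta_k\zeta_lm_{jkl}$, which have three roots, one root and no roots.

\begin{prop}\label{prop:corr}
The following holds uniformly in $b\in[0,\beta]$.
\begin{itemize}
\item[(i)] A connected contraction with $s\ge1$ roots is $O(\eta^{s-1})$.
\item[(ii)] The joint cumulant, with respect to the disorder, of $p\ge1$ connected contractions without roots equals $c(b)N+O(\sqrt N)$ for some $c\in\mathcal R$.
\item[(iii)] A connected contraction $Q$ without roots satisfies $Q/N=\ell(Q)+O(\eta)$. The number $\ell(Q)$ is deterministic, independent of $N$, and the same for $n=N$ and $n=N-1$.
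\end{itemize}
\end{prop}

\begin{proof}
Consider a mixed moment of contractions. We integrate out the $\zeta_j$, express the $m_U$ through replicas, and sort the summation indices by their coincidences with each other and with the roots. The result is a finite combination of the moments in Proposition \ref{prop:exp}, with coefficients polynomial in $n$. So all mixed moments and joint cumulants are expandable. Their derivatives are polynomially bounded on $[0,\beta/2]$, because there
\[
|\partial_b^km_U|\le C\Big(1+\sum|\xi_{ij}|+\sum|z_i|\Big)^k .
\]
By Lemma \ref{lm:transfer}, it remains to estimate the derivatives at $b=0$.

The derivative $\partial_b^km_U|_{b=0}$ is a linear combination of joint Gibbs cumulants. Their arguments are the spins listed in $U$ and at most $k$ further observables, each equal to $\eta\sum\xi_{ij}\sigma_i\sigma_j$ or to $\sum z_i\sigma_i$. Expand these sums by multilinearity. To each term, attach the multigraph whose vertices are the sites that occur and whose edges are the pairs that occur. At $b=0$ the spins are independent, so the term vanishes unless this graph is connected. For a connected contraction, the product rule thus gives
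\begin{equation}\label{eq:graphs}
\partial_b^kQ\big|_{b=0}=\sum_Gw_G\prod_{e\in E(G)}\eta\,\xi_e .
\end{equation}
The sum runs over connected multigraphs with $S\subset V(G)\subset[n]$ and at most $k$ edges, counted with multiplicity. The weight $w_G$ is a function of $(z_j,\zeta_j)_{j\in V(G)}$ that does not depend on $n$. Since $|V(G)|\le k+1$, it collects a bounded number of terms, and $w_G=O(1)$.

(i) Let $p$ be even. By \eqref{eq:graphs}, a derivative of $\E\,Q^p$ at $b=0$ is a sum over tuples $(G_1,\dots,G_p)$. As $\E\,\xi=0$, a tuple contributes only if no pair occurs exactly once among all its edges. Suppose that the union of the graphs has $v$ vertices outside $S$. We claim that
\begin{equation}\label{eq:count}
\sum_{a=1}^p|E(G_a)|\ge p(s-1)+2v .
\end{equation}
In each $G_a$, choose a spanning tree based at a vertex of $S$. Assign to every other vertex all edges of $G_a$ that join it to its parent. No edge is assigned twice. The vertices of $S$ receive at least $p(s-1)$ edges in total. A vertex outside $S$ that lies in two of the graphs receives at least two edges. If it lies only in $G_a$, then the pair joining it to its parent occurs in no other graph, and so it occurs at least twice in $G_a$. This proves \eqref{eq:count}.

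Up to relabeling the vertices outside $S$, there are boundedly many tuples, and each has at most $N^v$ labelings. Every derivative at zero is therefore $O(\eta^{p(s-1)})$, and Lemma \ref{lm:transfer} gives (i).

(ii) A joint cumulant of $p$ terms from \eqref{eq:graphs} vanishes if the union of their graphs is disconnected, by independence. It also vanishes if some pair occurs exactly once. A contributing tuple with $v$ vertices thus has at least $2(v-1)$ edges. Its labelings contribute $O(N^v\eta^{2(v-1)})=O(N)$. We apply Lemma \ref{lm:transfer} with $d=-2$.

(iii) By (ii) and the formula for moments in terms of cumulants, $\E\,Q=\ell(Q)N+O(\sqrt N)$ and $Q-\E\,Q=O(\sqrt N)$. Now consider the difference between the values of $\E\,Q$ for $n=N$ and $n=N-1$. Its derivatives at zero involve only graphs containing the site $N$. These have $O(N^{v-1})$ labelings and contribute $O(1)$. By Lemma \ref{lm:transfer}, the difference is $O(1)$, so the two values of $\ell(Q)$ agree.
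\end{proof}

\section{Proof of the Hierarchical TAP Equations}\label{sec:hTAP}

We return to the model \eqref{eq:H}. By symmetry, we may take $i=N$. All words in this section consist of sites other than $i$. Let $g=(g_{ij})_{j\ne i}$ and
\[
\Psi(x)=\log\big\langle e^{x\,g\cdot\sigma}\big\rangle^{(i)} .
\]
Then $\Psi^{(k)}(0)=\kappa_k$. Summing over $\sigma_i$ gives, for all values of the fields,
\begin{equation}\label{eq:theta}
m_i=\tanh\theta,\qquad\theta=h_i+\tfrac12\big(\Psi(1)-\Psi(-1)\big).
\end{equation}
Write $\kappa_{k,U}=\partial_U\kappa_k$ and $\kappa_{0,U}=m_U^{(i)}$. Each of these is $(\beta\eta)^k$ times a connected contraction, with $b=\beta$, $n=N-1$ and $\zeta_j=\xi_{ij}$. Proposition \ref{prop:corr} shows that
\begin{equation}\label{eq:kappa}
\kappa_{k,U}=O(\eta^{k+\#U-1})\ \ (U\ne\emptyset),\qquad\kappa_k-\E\,\kappa_k=O(\eta^{k-1}),\qquad\E\,\kappa_k=O(\eta^{k-2}).
\end{equation}
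To use these bounds in \eqref{eq:theta}, we need a rough estimate for the Taylor remainder of $\Psi$.

\begin{lemma}\label{lm:rem}
For $K\ge3$ and every word $U$, possibly empty, we have $\partial_U\Psi^{(K)}(x)=O(\eta^{K/3})$, with constants independent of $x\in[-1,1]$.
\end{lemma}

\begin{proof}
We have $|\partial_U\Psi^{(K)}|\le C(\sum_j|g_{ij}|)^K$, and $\mathbb P(\max_j|g_{ij}|>1)=O(N^{-D})$ for all $D$. We may therefore replace $g_{ij}$ by $g_{ij}\mathbf 1\{|g_{ij}|\le1\}$. For the truncated variables, set
\[
\psi(y)=\log\E\,e^{yg_{ij}}-\frac{ty^2}{2N}.
\]
On bounded intervals, $|\psi^{(r)}|\le C\eta^{\max(r,3)}$ for all $r\ge0$. Indeed, for $r\ge3$ this derivative is a cumulant of $g_{ij}$ under a tilt with bounded density. For $r\le2$ we integrate, using $\psi(0)=0$ and $\psi'(0),\psi''(0)=O(N^{-D})$.

Let $\bar\sigma=\sigma-m^{(i)}$. For a product of spins $\varphi$, including $\varphi=1$, define
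\[
\Gamma_\varphi(x)=\big\langle\varphi\,e^{x\,g\cdot\bar\sigma}\big\rangle^{(i)}\,e^{-t(1-q)x^2/2}.
\]
Let $p$ be even. Integration over $g$ gives $\E_g\prod_{a\le p}\Gamma_\varphi(x_a)=\langle e^\Lambda\prod_a\varphi(\sigma^a)\rangle^{(i)}$, where
\[
\Lambda(x_1,\dots,x_p)=\frac t2\sum_{a,c\le p}x_ax_cT_{ac}+\sum_{j\ne i}\psi\Big(\sum_{a\le p}x_a\bar\sigma_j^a\Big),\qquad T_{ac}=\frac{\bar\sigma^a\cdot\bar\sigma^c}N-(1-q)\delta_{ac}.
\]
The variable $\Delta=\eta+\max_{a,c}|T_{ac}|$ is bounded. Representing $m^{(i)}$ by further replicas, we find from Jensen's inequality and Lemma \ref{lm:mom} that $\E\langle\Delta^r\rangle^{(i)}\le C\eta^r$ for all $r>0$.

On $[-1,1]^p$, the function $\Lambda$ is bounded. Its derivatives of order $r=1,2$ are at most $C\Delta$, and those of order $r\ge3$ are at most $C\eta^{r-2}$. Hence every derivative of $\Lambda$ of order $r$ is at most $C\Delta^{r/3}$, and the same holds for $e^\Lambda$. Differentiating $k$ times in each $x_a$ and setting all $x_a=x$, we conclude that
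\[
\Gamma_\varphi^{(k)}(x)=O(\eta^{k/3}),\qquad k\ge0 .
\]

By Jensen's inequality, $\Gamma_1\ge e^{-t/2}$. The difference $\Psi-\log\Gamma_1$ is quadratic in $x$. For $U\ne\emptyset$, the quantity $\partial_U\Psi(x)+m_U^{(i)}$ is a spin cumulant in the measure tilted by $e^{xg\cdot\sigma}$, and hence a polynomial in the ratios $\Gamma_\varphi/\Gamma_1$. In both cases, $\partial_U\Psi^{(K)}$ is a finite combination of products $\prod_l(\Gamma^{(k_l)}_{\varphi_l}/\Gamma_1)$ with $\sum_lk_l=K$. H\"older's inequality finishes the proof.
\end{proof}

We keep track of all field derivatives at once by writing
\[
V\prec\eta^d\qquad\text{if }\ \partial_UV=O(\eta^{d+\#U})\ \text{ for every word }U,\text{ including }U=\emptyset .
\]
By the product rule, $V\prec\eta^d$ and $V'\prec\eta^{d'}$ imply $VV'\prec\eta^{d+d'}$. Let $f$ be $\phi$ or one of its derivatives. By the chain rule, $V\prec1$ implies $f(V)\prec1$. Writing $f(V)-f(V')=(V-V')\int_0^1f'(V'+x(V-V'))\,dx$, we also get
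\begin{equation}\label{eq:chain}
V,V'\prec1,\quad V-V'\prec\eta^d\qquad\Longrightarrow\qquad f(V)-f(V')\prec\eta^d .
\end{equation}
With $\E\,\kappa_k$ regarded as a constant, \eqref{eq:kappa} states that $\kappa_k-\E\,\kappa_k\prec\eta^{k-1}$. In particular $\kappa_1\prec1$, since $\E\,\kappa_1=0$, and $\kappa_k\prec\eta^{k-2}$ for $k\ge2$. It follows that for every $K\ge2$
\begin{equation}\label{eq:taylor}
\Psi(\pm1)-\sum_{k=1}^K\frac{(\pm1)^k\kappa_k}{k!}\prec\eta^{K-1},\qquad\Psi'(\pm1)-\sum_{k=1}^K\frac{(\pm1)^{k-1}\kappa_k}{(k-1)!}\prec\eta^{K-1}.
\end{equation}
Indeed, given $U$, we apply Taylor's formula with an integral remainder of order $3(K+\#U)$. Lemma \ref{lm:rem} controls the remainder, and \eqref{eq:kappa} controls the intermediate terms.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=2L+1$. By \eqref{eq:theta} and \eqref{eq:taylor} with $K=2L+2$,
\begin{equation}\label{eq:thetaexp}
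\theta-\Theta_{i,L}-\frac{\kappa_k-\E\,\kappa_k}{k!}\prec\eta^{2L+1}.
\end{equation}
Hence $\theta-\Theta_{i,L}\prec\eta^{2L}$. Since $\Theta_{i,L}\prec1$, the rule \eqref{eq:chain} gives $m_i-\tanh\Theta_{i,L}\prec\eta^{2L}$. For $U=j_1\dots j_s$, this is \eqref{eq:main}.

The bound on $\gamma_L$ is contained in \eqref{eq:kappa}. Finally, $m_{jjj}=-2(m_j-m_j^3)$, so Proposition \ref{prop:exp} yields
\[
\gamma_1=\frac{(\beta\eta)^3\,\E\,\xi^3}6\sum_{j\ne i}\E\,m^{(i)}_{jjj}=-\frac{\beta^3\,\E\,\xi^3}3(q_1-q_3)\,\eta+O(\eta^2)=\gamma\eta+O(\eta^2).
\]
By \eqref{eq:chain}, we may therefore replace $\gamma_1$ by $\gamma\eta$ when $L=1$.
\end{proof}

The same argument identifies the leading term of the error. Both $\theta-Y_i$ and $\Theta_{i,L}-Y_i$ are $\prec\eta$. So the average of $\phi'$ between $\Theta_{i,L}$ and $\theta$ differs from $\phi'(Y_i)$ by a term $\prec\eta$, and \eqref{eq:thetaexp} gives
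\begin{equation}\label{eq:lead}
m_i-\tanh\Theta_{i,L}-\phi'(Y_i)\,\frac{\kappa_{2L+1}-\E\,\kappa_{2L+1}}{(2L+1)!}\prec\eta^{2L+1}.
\end{equation}

\section{Proof of the TAP Equations}\label{sec:TAP}

\begin{proof}[Proof of Corollary \ref{cor:TAP}]
Conditioning on $\sigma_i$ gives, for all values of the fields,
\[
\sum_{l\ne i}g_{il}m_l=\frac{1+m_i}2\,\Psi'(1)+\frac{1-m_i}2\,\Psi'(-1).
\]
Since $m_i=\phi(\theta)\prec1$, the expansion \eqref{eq:taylor} with $K=2$ shows that
\[
\sum_{l\ne i}g_{il}m_l-\kappa_1-m_i\kappa_2\prec\eta,\qquad\theta-h-\kappa_1\prec\eta .
\]
By Proposition \ref{prop:exp}, $\E\,\kappa_2=\frac tN\sum_{j\ne i}\E\,m^{(i)}_{jj}=t(1-q)+O(\eta)$. Thus $\kappa_2-t(1-q)\prec\eta$, and
\[
\theta-\Big(h+\sum_{l\ne i}g_{il}m_l-t(1-q)m_i\Big)\prec\eta .
\]
The corollary follows from \eqref{eq:chain}.
\end{proof}

\section{Lower Bounds and Computation of the Limiting Error}\label{sec:sharp}

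In this section $\xi$ is Gaussian and $h\ne0$. Then $Y$ has positive variance, and $\E\,\kappa_k=0$ for odd $k$.

\begin{proof}[Proof of Proposition \ref{prop:sharp} (a)]
Let $k=2L+1$ and $S=\{j_1,\dots,j_s\}$. By \eqref{eq:lead}, it suffices to prove $\|D\|_2\ge c\eta^{k+s-1}$ for
\[
D=\frac1{k!}\,\partial_S\big[\phi'(Y_i)\kappa_k\big]=\frac1{k!}\sum_{U\subset S}\sum_\pi\phi^{(|\pi|+1)}(Y_i)\,\kappa_{k,U}\prod_{P\in\pi}\kappa_{1,P},
\]
where $\pi$ runs over the partitions of $S\setminus U$. We test $D$ against the Hermite polynomials $\mathrm{He}_k$, which satisfy $\E\,\mathrm{He}_k(\xi)f(\xi)=\E f^{(k)}(\xi)$.

The derivative $\nabla_l=\partial/\partial g_{il}$ acts by $\nabla_l\kappa_{r,U}=r\kappa_{r-1,Ul}$ and $\nabla_lY_i=m_l^{(i)}$. By \eqref{eq:kappa}, $\kappa_k=O(\eta)$. Also $\kappa_{r,U}=O(\eta)$ for $U\ne\emptyset$, unless $r=0$ and $\#U=1$, in which case it is bounded. For $s\ge1$, it follows that
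\begin{equation}\label{eq:nabla}
\nabla_{j_1}^k\nabla_{j_2}\cdots\nabla_{j_s}D=\phi^{(s)}(Y_i)\,\big(\partial_{j_1}^km^{(i)}_{j_1}\big)\prod_{a=2}^sm^{(i)}_{j_aj_a}+O(\eta).
\end{equation}
Indeed, a term is $O(\eta)$ unless $\kappa_{k,U}$ receives all $k$ derivatives $\nabla_{j_1}$, with $U\subset\{j_1\}$, and each block $P$ is a singleton $\{l\}$ whose factor receives $\nabla_l$. This forces $U=\{j_1\}$.

Let $\Xi$ be the main term in \eqref{eq:nabla}, with the summands $l\in S$ removed from $Y_i$. It is bounded and independent of $(\xi_{il})_{l\in S}$. Hence
\[
\E\big[D\,\Xi\,\mathrm{He}_k(\xi_{ij_1})\,\xi_{ij_2}\cdots\xi_{ij_s}\big]=(\beta\eta)^{k+s-1}\big(\E\,\Xi^2+O(\eta)\big).
\]
Given the couplings not involving $i$, the variable $Y_i$ is Gaussian, and its variance tends to $tq$ in probability by Lemma \ref{lm:mom}. By Proposition \ref{prop:exp}, the magnetizations $m_l^{(i)}$, $l\in S$, converge jointly in law to independent copies of $\phi(Y)$. Moreover, $\partial_j^rm_j=\phi^{(r)}(\phi^{-1}(m_j))$ is a polynomial in $m_j$. Therefore
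\[
\E\,\Xi^2\longrightarrow\E\big[\phi^{(s)}(Y)^2\big]\;\E\big[\phi^{(k)}(Y)^2\big]\;\E\big[\phi'(Y)^2\big]^{s-1}>0,
\]
and the Cauchy--Schwarz inequality gives the lower bound.

For $s=0$, we have in the same way $\nabla_j^kD=\phi'(Y_i)\,\partial_j^{k-1}m_j^{(i)}+O(\eta)$. The test function $\Xi'=\eta\sum_{j\ne i}\mathrm{He}_k(\xi_{ij})\,\partial_j^{k-1}m_j^{(i)}$ is bounded in $L^2$, by orthogonality, and
\[
\eta^{1-k}\,\E[D\,\Xi']\longrightarrow\beta^k\,\E[\phi'(Y)]\;\E\big[\phi^{(k-1)}(Y)^2\big]>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp} (b)]
Put $W_i=N\kappa_3/6$ and $V_i=\sum_{j\ne i}m_j^{(i)}\kappa_{1,j}$. By \eqref{eq:lead},
\[
N(m_i-\tanh Y_i)=\phi'(Y_i)W_i+O(\eta).
\]
Each of $Y_i-h$, $W_i$ and $V_i$ is centered and is a constant times $\eta$ times a connected contraction without roots. By Proposition \ref{prop:corr} (ii), their covariances converge and their higher joint cumulants tend to zero. So $(Y_i,W_i,V_i)$ converges in law, and with all moments, to a Gaussian vector $(Y,W,V)$.

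To compute its covariance, let $M=(m_{jk})$, $m=(m_j)$ and
\[
\chi_1=\ell\Big(\sum_{j,k}m_{jk}^2\Big),\quad\chi_2=\ell\Big(\sum_{j,k,l}m_{jkl}^2\Big),\quad\chi_3=\ell(m\cdot Mm),\quad\chi_4=\ell(|Mm|^2).
\]
By Proposition \ref{prop:corr} (iii), these limits are the same with and without spin $i$. Wick's formula and the identity $\sum_jm_{jjl}=-2(Mm)_l$ give
\begin{equation}\label{eq:wick}
\E\,W^2=t^3\Big(\frac{\chi_2}6+\chi_4\Big),\quad\Cov(Y,W)=-t^2\chi_3,\quad\E\,V^2=t\chi_4,\quad\Cov(Y,V)=t\chi_3 .
\end{equation}

We now derive closed equations for $\chi_1,\dots,\chi_4$. By \eqref{eq:theta}, we have for all $j,k\in[N]$
\[
m_{ij}=\phi'(\theta)\,\partial_j\theta,\qquad m_{ijk}=\phi''(\theta)\,\partial_j\theta\,\partial_k\theta+\phi'(\theta)\,\partial_j\partial_k\theta,\qquad\partial_i\theta=1 .
\]
Here $\theta-Y_i\prec\eta^2$ by \eqref{eq:thetaexp}. For $j\ne i$, conditioning on $\sigma_i$ and \eqref{eq:taylor} give
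\[
m_j=m_j^{(i)}+\sum_\pm\frac{1\pm m_i}2\,\partial_j\Psi(\pm1)=m_j^{(i)}+m_i\kappa_{1,j}+O(\eta^2).
\]
Furthermore, Proposition \ref{prop:corr} (iii) shows that, with sums over sites other than $i$,
\[
\sum_j\kappa_{1,j}^2=t\chi_1+O(\eta),\qquad\sum_{j,k}\kappa_{1,jk}^2=t\chi_2+O(\eta),\qquad\sum_{j,k}\kappa_{1,j}\kappa_{1,k}\kappa_{1,jk}=O(\eta).
\]
Setting $\lambda=1+t\chi_1$, we obtain, up to errors $O(\eta)$,
\begin{gather*}
\sum_{j=1}^Nm_{ij}^2=\lambda\,\phi'(Y_i)^2,\qquad\sum_{j,k=1}^Nm_{ijk}^2=\lambda^2\phi''(Y_i)^2+t\chi_2\,\phi'(Y_i)^2,\\
(Mm)_i=\phi'(Y_i)\big(\lambda\phi(Y_i)+V_i\big).
\end{gather*}
We take expectations, use symmetry between sites, and let $N\to\infty$. The first two equations give $\lambda=1+\alpha\lambda$ and $\chi_2=4w\lambda^2+\alpha\chi_2$. Thus $\lambda=(1-\alpha)^{-1}$ and $\chi_2=4w\lambda^3$.

For the third equation, note that $(\phi'^2)'=-4\phi\phi'^2$, and put $e=\E(\phi\phi'^2)'(Y)=\alpha/t-5w$. Gaussian integration by parts in $V$ yields
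\begin{align*}
\chi_3&=\E\big[\phi(Y)\phi'(Y)(\lambda\phi(Y)+V)\big]=\lambda(q-q_4)+t(1-4q+3q_4)\chi_3,\\
\chi_4&=\E\big[\phi'(Y)^2(\lambda\phi(Y)+V)^2\big]=\lambda^2w+2\lambda t\chi_3e+\alpha\chi_4-4(t\chi_3)^2e .
\end{align*}
Hence $t\chi_3=\lambda\rho$ and $\chi_4=\lambda^3[w+2\rho(1-2\rho)e]$. Substituting into \eqref{eq:wick} completes the proof.
\end{proof}

\section{Breakdown Beyond the AT Line}\label{sec:fail}

We use the theorem of Toninelli \cite{Ton}: for Gaussian couplings and $\alpha>1$,
\begin{equation}\label{eq:ton}
\lim_{N\to\infty}\frac1N\E\log Z_N<\log2+\E\log\cosh Y+\frac t4(1-q)^2 .
\end{equation}
We also use an elementary identity. If $\mu$ is a probability measure on a hypercube with mean $m$, and $g$ is any vector, then
\begin{equation}\label{eq:id}
\frac{\mu(\sinh(h+g\cdot\sigma))}{\mu(\cosh(h+g\cdot\sigma))}-\tanh(h+g\cdot m)=\frac{\mu\big(\sinh(g\cdot(\sigma-m))\big)}{\cosh(h+g\cdot m)\,\mu(\cosh(h+g\cdot\sigma))}.
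\end{equation}
The last denominator is at least one. If $g$ is a row of Gaussian couplings independent of $\mu$, its moments are bounded uniformly in $N$.

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Suppose that $\E[m_N-\tanh Y_N]^2\to0$. We show that the overlap concentrates at $q$, and that this forces equality in \eqref{eq:ton}. Let $\mu$ be the Gibbs measure without spin $N$, with mean $m$. Let $\mu'$ be the Gibbs measure without spins $N-1$ and $N$, with mean $m'$ and covariance matrix $M'$.

\emph{Step 1.} Let $g$ be the couplings of spin $N$, and put $T=m\cdot(\sigma-m)/N$. Then $|\sigma-m|^2=N-1-|m|^2-2NT$. By Gaussian integration by parts,
\[
\E\big[(g\cdot m)\,\mu\big(\sinh(g\cdot(\sigma-m))\big)\big]=t\,\E\big[e^{t(N-1-|m|^2)/(2N)}\,\mu(Te^{-tT})\big].
\]
The left hand side tends to zero, by \eqref{eq:id} and our assumption. Since $\mu(T)=0$ and $|T|\le2$, we have $\mu(Te^{-tT})=\mu(T(e^{-tT}-1))\le-c\,\mu(T^2)$. Hence $\E\,\mu(T^2)\to0$.

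\emph{Step 2.} Now let $g$ be the couplings of spin $N-1$ to the first $N-2$ spins, and let $c_g=\cosh(h+g\cdot\sigma)$. The marginal of $\mu$ on these spins is $\mu_g=c_g\,\mu'/\mu'(c_g)$. Let $m_g$ be its mean and $T_g=m_g\cdot(\sigma-m_g)/N$. Step 1 gives $\E\,\mu_g(T_g^2)\to0$. For an independent copy $\tilde g$ of $g$,
\[
\E\,\mu_g\big((d\mu_{\tilde g}/d\mu_g)^2\big)\le\E\,\mu'(c_{\tilde g}^2)\,\mu'(c_g)\le C,
\]
so $\E\,\mu_{\tilde g}(|T_g|)\to0$. Since $\mu_{\tilde g}(T_g)+\mu_g(T_{\tilde g})=-|m_g-m_{\tilde g}|^2/N$, we conclude that $\E|m_g-\bar m|^2=o(N)$, where $\bar m=\E_gm_g$. The vector
\[
v(g)=\mu'\big((\sigma-\bar m)c_g\big)=\mu'(c_g)\,(m_g-\bar m)
\]
then also satisfies $\E|v|^2=o(N)$. Bessel's inequality for the constant and linear functions of $g$ gives
\[
\E_g|v|^2\ge\cosh^2(h)\,|m'-\bar m|^2+\frac tN\sinh^2(h)\,\big\|M'+(m'-\bar m)\otimes m'\big\|_{\rm HS}^2 .
\]
As $h\ne0$, it follows that $\E\|M'\|_{\rm HS}^2=o(N^2)$.

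\emph{Step 3.} Let $R=N^{-1}\sum_{j\le N-2}\sigma^1_j\sigma_j^2$. Under $\mu'\otimes\mu'$, it has mean $q'=|m'|^2/N$ and variance $N^{-2}(\|M'\|_{\rm HS}^2+2m'\cdot M'm')$. By Step 2, this variance tends to zero in $L^1$. Since $d\mu_g/d\mu'\le c_g$, we also have $\E\,\mu^{\otimes2}(|R-q'|)\to0$. Moreover,
\[
\E_g\Big[\mu'\big(\sinh(g\cdot(\sigma-m'))\big)\Big]^2\le\frac CN\,\mu'^{\otimes2}\big(|(\sigma^1-m')\cdot(\sigma^2-m')|\big)\le\frac CN\|M'\|_{\rm HS}.
\]
So \eqref{eq:id} for $\mu'$ shows that $\mu(\sigma_{N-1})-\tanh(h+g\cdot m')\to0$ in $L^2$.

Define the continuous function $\psi(x)=x-\E\tanh^2(h+\sqrt{t\max(x,0)}\,Z)$ on $[-1,1]$. By symmetry between sites and the last two limits,
\[
o(1)=\E\,\mu^{\otimes2}\big((R-\sigma^1_{N-1}\sigma^2_{N-1})\,\psi(R)\big)=\E\,\psi(q')^2+o(1).
\]
The only zero of $\psi$ is $q$. Thus $q'\to q$ in probability, and $\E\,\mu^{\otimes2}(|R-q|)\to0$.

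\emph{Step 4.} We finish with the cavity computation of \cite{ASS}. With $g$ again denoting the couplings of spin $N$,
\[
\E\log Z_N-\E\log Z_{N-1}=\E\log\mu\big(2\cosh(h+g\cdot\sigma)\big)-\E\log\mu\big(e^{y(\sigma)}\big),
\]
where $y$ is an independent centered Gaussian process with covariance $tR^2/2+O(N^{-1})$. In the first term, replace $g\cdot\sigma$ by $\sqrt u\,g\cdot\sigma+\sqrt{(1-u)tq}\,Z$. In the second, replace $y$ by $\sqrt u\,y$. The resulting tilts of $\mu$ have densities with bounded moments, so $R$ concentrates at $q$ under them as well. By Gaussian integration by parts, the $u$-derivatives of the two terms tend to $t(1-q)/2$ and $t(1-q^2)/4$, uniformly in $u$. Hence
\[
\E\log Z_N-\E\log Z_{N-1}\longrightarrow\log2+\E\log\cosh Y+\frac t4(1-q)^2 .
\]
Averaging over $N$ contradicts \eqref{eq:ton}.
\end{proof}

\end{document}
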